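\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Rad}{\mathbf{Rad}}
\newcommand{\Radb}{\mathbf{Rad}^{\mathrm{batch}}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
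\newcommand{\sS}{\mathsf{S}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\textbf{Parameter-Free Online Learning of Deep Networks\\ Is Possible, but at No Polynomial Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the penalty that online model selection must pay for ReLU networks of arbitrary depth and width, measured by their path norm. With $d$ inputs, $n$ rounds and $\nu=n/\log d$, the minimax regret against the unit ball is $n\cdot 2^{-\Theta(\sqrt{\log\nu})}$. The upper bound holds in every dimension, and the lower bound holds once $\log d$ exceeds a subpolynomial function of $\nu$. Deep networks are therefore online learnable with no dependence on their size, but the regret exponent is $1$, while the batch exponent of the same hard class is $1/2$. For every $\delta>0$, networks of polynomial size and logarithmic depth already force regret $\Omega(n^{1-\delta})$, although their classical Rademacher complexity is $O(\sqrt{n\log n})$. One parameter-free algorithm attains the optimal rate against all networks at once. The lower bound rests on a recursion that multiplies the length of an online parity problem by any factor, at a constant cost in margin. The upper bound rests on a multi-scale procedure that evaluates a network to accuracy $\eps$ with $O(\log(1/\eps))$ nested expectations, whatever its depth.
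\end{abstract}

\section{Introduction}

An oracle inequality charges each predictor a penalty and guarantees performance close to that of the best penalized predictor. Its usefulness depends on how small the penalty can be. For neural networks in the batch setting there is a good answer. If every unit has incoming weights of $\ell_1$ norm at most one, then networks with $L$ hidden layers and $d$ inputs have unnormalized Rademacher complexity $O(\sqrt{n(L+\log d)})$, regardless of width \citep{GRS18}. Structural risk minimization can thus penalize a deep network almost as it would a linear function of the same norm.

\citet{FKMS17} asked whether online learning admits a theory of model selection with guarantees like the batch ones. Their multi-scale algorithm solves the aggregation part of this problem. It competes with many classes simultaneously and pays for each little more than its sequential Rademacher complexity. For the usual linear classes, this complexity agrees with the classical one up to logarithmic factors. For nonlinear classes the question becomes a quantitative one: how large is the online penalty?

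The natural way to bound it for a network is to remove one layer at a time. The sequential contraction inequality of \citet{RST15} loses a factor of order $\log^{3/2}n$ per layer, so the resulting bound is vacuous before the depth reaches $\log n$. This leaves two extremes open. The loss could be an artifact of the proof, as the exponential dependence on depth turned out to be in the batch setting. Or deep networks might not be online learnable at all with a logarithmic dependence on the dimension.

We show that neither is the case. Writing $\nu=n/\log d$, the minimax regret against networks of unit path norm is
\[
n\cdot2^{-\Theta(\sqrt{\log\nu})}
\]
whenever $\log d\ge2^{9\sqrt{\log\nu}}$, and the upper bound needs no condition on $d$. The average regret tends to zero uniformly over all depths and widths, but more slowly than any power of $\nu$. The lower bound uses a class whose batch complexity is $O(n/\sqrt\nu)$. In terms of the margin $\eps$, the batch dimension of that class is $O(\eps^{-2}\log d)$, while its online dimension is $2^{\Theta(\log^2(1/\eps))}\log d$.

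The two bounds have a common explanation. Each constant factor of accuracy allows one more level of nesting, and each level multiplies the online complexity by a polynomial in the number of layers available to it. The lower bound builds these levels out of parity functions. The upper bound shows that no network can contain more of them, and converts this into a finite set of experts for multi-scale aggregation.

\subsection{Preliminaries}

\paragraph{Notation.} Logarithms are in base two, $z_+=\max\{z,0\}$, and $c,C>0$ are absolute constants that may change between occurrences. Inputs lie in $[-1,1]^d$ with $d\ge2$. For a set $A$ of functions, $\mathrm{absconv}(A)$ consists of the finite sums $\sum_iw_if_i$ with $f_i\in A$ and $\sum_i|w_i|\le1$. Define
\[
\F_0=\mathrm{absconv}\{x\mapsto x[i]:i\le d\},\qquad
\F_L=\mathrm{absconv}\{f_+:f\in\F_{L-1}\},\qquad
\F=\bigcup_{L\ge1}\F_L .
\]
Thus $\F_L$ is the class of ReLU networks with $L$ hidden layers, of any width, in which each unit has incoming weights of $\ell_1$ norm at most one. Since $(f_+)_+=f_+$, we have $\F_1\subseteq\F_2\subseteq\cdots$. We write $\|f\|=\inf\{B>0:f\in B\F\}$. By rescaling units, this is the infimum of the $\ell_1$ path norms of the networks that compute $f$ \citep{NTS15}. A constant input coordinate accounts for biases.

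\paragraph{Setup and goals.} In round $t\le n$ the learner sees $x_t$, makes a possibly randomized prediction $\hat y_t\in\R$, and then sees $y_t$. The sequence $(x_t,y_t)_{t\le n}$ is arbitrary and fixed in advance. The regret to $f$ is
\[
\mathbf{Reg}_n(f)=\E\sum_{t=1}^n\ell(\hat y_t,y_t)-\sum_{t=1}^n\ell(f(x_t),y_t).
\]
We write $\Val_n(\mathcal H)$ for the minimax value of $\sup_{f\in\mathcal H}\mathbf{Reg}_n(f)$ under the absolute loss. Our upper bounds hold for every loss that is $1$-Lipschitz in its first argument, convex or not.

The sequential Rademacher complexity is $\Rad_n(\mathcal H)=\sup\E\sup_{f\in\mathcal H}\sum_t\xi_tf(x_t(\xi_{<t}))$. Here the $\xi_t$ are independent uniform signs, and the outer supremum is over maps $x_t$ from past signs to inputs. Restricting to constant maps gives $\Radb_n(\mathcal H)$. The sequential fat-shattering dimension $\sfat_\eps(\mathcal H)$ is the largest $N$ for which there are maps $x_t$ and real-valued maps $r_t$ with the following property: for every $\xi\in\{\pm1\}^N$, some $f\in\mathcal H$ has $\xi_t(f(x_t(\xi_{<t}))-r_t(\xi_{<t}))\ge\eps$ for all $t\le N$.

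We use two published results.

\begin{fact}[{\citealp[Theorem 2]{GRS18}}]\label{fact:batch}
$\Radb_n(\F_L)\le2\sqrt{n(L+2+\log d)}$.
\end{fact}

\begin{fact}[{\citealp[Theorem 1]{FKMS17}}]\label{fact:multi}
Consider finitely many experts with a prior $\pi$, where expert $i$ has losses in $[-c_i,c_i]$ and $c_i\ge1$. The algorithm \textsc{MultiScaleFTPL} has expected regret $O\big(c_i\sqrt{n\log(nc_i/\pi_i)}\big)$ to each expert $i$.
\end{fact}

\section{Online Model Selection over Deep Networks}

\subsection{The minimax rate}

Our main result is the following. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Minimax regret of deep networks]\label{thm:main}
Let $\nu=n/\log d\ge2$. Then
\[
\Val_n(\F)\le Cn\,2^{-c\sqrt{\log\nu}} .
\]
If $\log d\ge2^{9\sqrt{\log\nu}}$, then for some $L\le\log d$,
\[
\Val_n(\F)\ge\Val_n(\F_L)\ge\tfrac12\,n\,2^{-9\sqrt{\log\nu}} .
\]
Both bounds also hold with $\Rad_n$ in place of $\Val_n$.
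\end{theorem}

For example, take $\log d=\lceil2^{9\sqrt{\log n}}\rceil=n^{o(1)}$. The class $\F_L$ then has online complexity $n^{1-o(1)}$, and by Fact~\ref{fact:batch} its batch complexity is at most $n^{1/2+o(1)}$. Nearly all of this gap is present in networks of polynomial size.

\begin{theorem}[Networks of polynomial size]\label{thm:poly}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for every $n\ge2$, some $L\le C_\delta\log n$ and $d\le n^{C_\delta}$ satisfy
\[
\Val_n(\F_L)\ge n^{1-\delta}/C_\delta
\qquad\text{and}\qquad
\Radb_n(\F_L)\le C_\delta\sqrt{n\log n}.
\]
The lower bound uses Boolean inputs, and labels that are fit exactly by a network of width at most $d$.
\end{theorem}

In particular, no regret bound of the form $\mathrm{poly}(L,\log d)\cdot n^{1-\delta}$ is possible for any $\delta>0$. The same phenomenon can be stated in terms of the margin.

\begin{corollary}\label{cor:fat}
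If $\eps\le2^{-7}$ and $\log d\ge1/\eps$, then $\sfat_\eps(\F)=2^{\Theta(\log^2(1/\eps))}\log d$. The upper bound holds for all $d\ge2$.
\end{corollary}

\subsection{How depth helps the adversary}

All of our lower bounds come from one construction.

\begin{theorem}\label{thm:shatter}
Let $M\ge3$, $k\ge1$ and $p\ge1$ be integers, and let $\log d\ge p+3kM$. Set
\[
N=pM^k,\qquad\gamma=4^{-k}/M .
\]
There are maps $x_t:\{0,1\}^{t-1}\to\{0,1\}^d$ such that, for every $\omega\in\{0,1\}^N$, some $f\in\F_{kM}$ of width at most $d$ satisfies $f(x_t(\omega_{<t}))=\gamma\omega_t$ for all $t\le N$.
\end{theorem}

Here is the idea. Suppose that a subnetwork hides a vector over $\Ft$ and can be asked for its parities. Index many copies by $z\in\Ft^M$, let copy $z$ hide $\sum_jz_jw_j$, and average out one coordinate of $z$ per layer. A ReLU after layer $j$ detects whether the parity has already averaged out, which tells us whether the query is orthogonal to all of $w_1,\dots,w_j$.

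A fixed set of queries can get little from this test. An online adversary, however, may reveal $w_1$ first, then restrict to queries orthogonal to $w_1$ and reveal $w_2$, and so on. One parity problem becomes $M$ consecutive parity problems, and the margin falls by a factor of four \emph{whatever the value of $M$}. The new problems have the same form as the old one, so the step can be repeated.

\subsection{A multi-scale dictionary}

The upper bound replaces all networks by a finite set of functions chosen before any data are seen.

\begin{theorem}\label{thm:dict}
For every $\eps\in(0,1/2]$ there is a finite set $\G_\eps$ of functions $[-1,1]^d\to[-1,1]$ with
\[
\log|\G_\eps|\le2^{C\log^2(1/\eps)}\log d
\]
such that every $f\in\F$ has a distribution $\mu_f$ on $\G_\eps$ with $\E_{g\sim\mu_f}|g(x)-f(x)|\le\eps$ for all $x$.
\end{theorem}

To prove this, we read the weights as the transition probabilities of a random path from the output to an input. The value of the network is then an $L$-fold nested expectation. Sampling it layer by layer takes a number of paths exponential in $L$. We show that $O(\log(1/\eps))$ levels of nesting suffice.

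At accuracy $\rho$ we maintain an approximation that is linear except at a set of checkpoints. We require that a path cannot pass many checkpoints while all of its ReLUs stay active. A constant number of further expectations locates a small set of ReLUs that matter at accuracy $\rho/2$, evaluates them, and selects new checkpoints with the same sparsity as before. Each level of nesting multiplies the number of sampled paths by $\mathrm{poly}(L/\eps)$, and a separate lemma reduces $L$ to $O(\eps^{-3})$. The dictionary consists of the estimators given by all possible samples.

\subsection{The oracle inequality}

Scaled copies of the dictionary have losses in different ranges, so we aggregate them with Fact~\ref{fact:multi}.

\begin{algorithm}[h]
\caption{}\label{alg:main}
\begin{algorithmic}[0]
\Procedure{MultiScaleNetworks}{$n,d$}
\State $\eps\gets\frac12\,2^{-c\sqrt{\log\nu}}$, where $\nu=n/\log d$.
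\State Create an expert $2^jg$ with scale $2^j$ for each $g\in\G_\eps$ and $j\in\{0,\dots,n\}$. Use the uniform prior.
\For{$t=1,\dots,n$}
\State Receive $x_t$ and follow the expert chosen by \textsc{MultiScaleFTPL}.
\State Receive $y_t$ and charge each expert $2^jg$ the loss $\ell(2^jg(x_t),y_t)-\ell(0,y_t)$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Oracle inequality for all ReLU networks]\label{thm:oracle}
Let $\nu\ge2$. For any $1$-Lipschitz loss, Algorithm~\ref{alg:main} guarantees
\[
\mathbf{Reg}_n(f)\le C(\|f\|+1)\Big(n\,2^{-c\sqrt{\log\nu}}+\sqrt{n\log\big((\|f\|+1)n\big)}\Big)
\]
simultaneously for all ReLU networks $f$, of every depth, width and norm.
\end{theorem}

The second term is the usual cost of not knowing the norm. The first is the cost of depth. Rescaling the lower bound of Theorem~\ref{thm:main} shows that, in its range of dimensions, only the constants in the first term can be improved, even by an algorithm that is told the norm and the depth.

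\section{Discussion and Further Directions}

\paragraph{Related work.} Multi-scale aggregation is due to \citet{FKMS17} and \citet{BDHN17}. Later algorithms are faster or more adaptive \citep{CO18,CLW21}, but our lower bounds apply to all algorithms. \citet{RST15} gave norm-based regret bounds for networks, with exponential dependence on depth. \citet{DMM26} study realizable online regression with ReLU networks, and their analysis of deep networks uses layerwise contraction and parameter counting. We know of no earlier polynomial separation between the online and batch complexity of $\F_L$, nor of a depth-free regret bound that is logarithmic in $d$. Deriving lower bounds from shattered trees and upper bounds from finite sets of experts is standard \citep{Lit88,BPS09}.

The view of a network as a Markov chain, and its approximation by sampled paths, come from \citet{BK18}; see also \citet{TKW19}. After a change of signs, our recursion is the value recursion of a stopping game \citep{Dyn69}. The idea of limiting the nesting depth independently of the horizon is due to \citet{GC18}, who obtain $O(1/\eps)$ levels for one-player optimal stopping. Lemma~\ref{lem:rounds} obtains $O(\log(1/\eps))$ levels for our two-sided recursion by a different argument. \citet{SW23} treat nested expectations of fixed depth.

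\paragraph{Uniform convexity.} Parameter-free methods in Banach spaces rely on a uniformly convex regularizer. One that is $q$-uniformly convex yields regret of order $n^{1-1/q}$ by mirror descent \citep{SST11}. Theorem~\ref{thm:poly} therefore shows that the convex set $\F$ carries no such regularizer with respect to the uniform norm, for any finite $q$, if its range is to be polylogarithmic in $d$. Model selection succeeds here on a natural class where that approach cannot.

\paragraph{Low dimension and other norms.} We have not matched the constants in the exponent. We also do not know the exact rate when $\log d$ is much smaller than $2^{\sqrt{\log n}}$. Our construction gives each subnetwork its own input coordinates, which is cheap for $\ell_\infty$-bounded inputs and expensive for Euclidean ones. It does not settle the case of Frobenius-norm-bounded networks.

\paragraph{Computational efficiency.} Algorithm~\ref{alg:main} enumerates the dictionary and is not efficient. The lower bounds hold for learners with unlimited computation.

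\appendix
\section{Proofs}\label{app:proofs}

\subsection{The shattering construction}

\begin{definition}
An \emph{$(N,p,a)$-game} consists of functions $g_w$, indexed by $w=(w_1,\dots,w_N)\in(\Ft^p)^N$, and Boolean inputs $x(i,w_{<i},q)$, indexed by $i\le N$, $w_{<i}$ and $q\in\Ft^p$, such that
\[
g_w\big(x(i,w_{<i},q)\big)=a\cdot\ind\{\ip{w_i,q}=0\}\qquad\text{for all }w,i,q.
\]
We call $i$ the stage and $q$ the query.
\end{definition}

\begin{lemma}\label{lem:game}
If $B\F_L$ on $d$ inputs contains an $(N,p+M+1,a)$-game, then $(B+Ma/2)\F_{L+M}$ on $2^{M+1}d+M$ inputs contains an $(NM,p,a/4)$-game.
\end{lemma}

\begin{proof}
Index the new stages by $(i,j)\in[N]\times[M]$ in lexicographic order, with hidden vectors $w_{i,j}\in\Ft^p$. The new input has one block of $d$ coordinates for each $z=(z_0,\dots,z_M)\in\Ft^{M+1}$, and $M$ control coordinates $\chi_1,\dots,\chi_M$.

\paragraph{The network.} Let $g^0_z$ be the function of the old game that reads block $z$ and has hidden vectors
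\[
\tilde w_{i,z}=\Big(z_0,\dots,z_M,\ \sum_{l=1}^Mz_lw_{i,l}\Big)\in\Ft^{M+1}\times\Ft^p,\qquad i\le N.
\]
For $l=1,\dots,M$, average out $z_l$ and apply a ReLU. Then average out $z_0$:
\[
g^l_{z_0,z_{l+1},\dots,z_M}=\Big(\frac12\sum_{z_l}g^{l-1}_{z_0,z_l,\dots,z_M}-\frac a2\,\chi_l\Big)_+,
\qquad g_w=\frac12\sum_{z_0}g^M_{z_0}.
\]
A nonnegative input passes through any number of ReLUs unchanged, so we can carry $\chi_l$ to its layer along a path of weight one. Each step adds one hidden layer and adds $a/2$ to the norm. Hence $g_w\in(B+Ma/2)\F_{L+M}$.

\paragraph{The inputs.} For stage $(i,j)$ and query $q$, put
\[
\tilde q=\big(1,\ip{w_{i,1},q},\dots,\ip{w_{i,j-1},q},0,\dots,0,\ q\big)\in\Ft^{M+1}\times\Ft^p.
\]
Give block $z$ the old input $x(i,\tilde w_{<i,z},\tilde q)$, and set $\chi_l=\ind\{l=j\}$. This uses only hidden vectors from stages before $(i,j)$.

\paragraph{The output.} The terms with $l<j$ cancel over $\Ft$, so
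\[
\ip{\tilde w_{i,z},\tilde q}=z_0+\sum_{l\ge j}z_l\ip{w_{i,l},q}.
\]
Thus $g^0_z\in\{0,a\}$ does not depend on $z_1,\dots,z_{j-1}$, and the first $j-1$ layers leave it unchanged. If $\ip{w_{i,j},q}=1$, every average in layer $j$ equals $a/2$. Then $g^j\equiv0$ and the output is $0$. If $\ip{w_{i,j},q}=0$, then $g^j$ equals $a/2$ where $z_0+\sum_{l>j}z_l\ip{w_{i,l},q}=0$ and equals $0$ elsewhere. Because of $z_0$, the first case covers exactly half of the indices. The later layers only average, so the output is $a/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
Let $p_0=p+k(M+1)$ and index $2^{p_0}$ coordinates by $\Ft^{p_0}$. The functions $g_w(x)=x[w]$ and the inputs $x(q)[w]=\ind\{\ip{w,q}=0\}$ form a $(1,p_0,1)$-game in $\F_0$. Applying Lemma~\ref{lem:game} $k$ times gives an $(M^k,p,4^{-k})$-game in $B\F_{kM}$, where
\[
B\le1+\frac M2\sum_{l\ge0}4^{-l}=1+\frac{2M}3\le M .
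\]
The number of inputs is at most $2^{p_0+k(M+2)}\le2^{p+3kM}\le d$. Within a layer, different units depend on disjoint sets of inputs, so the width is at most $d$.

Divide the functions by $M$, and in each stage use the $p$ standard basis vectors as queries. Given $\omega$, choose the hidden vectors so that their concatenated coordinates are the bits $1-\omega_t$. The output in round $t$ is $\gamma\omega_t$, and the input depends only on bits from earlier stages.
\end{proof}

\subsection{Random paths and depth reduction}\label{app:paths}

From here through Appendix~\ref{app:sampling}, $t$ indexes layers, counted from the output.

Fix $f\in\F_L$, put $T=L+1$, and unroll the network into a tree. By adding pairs of cancelling edges, we may assume that the absolute incoming weights of each unit sum to exactly one. Start at the output $v_0$ and repeatedly follow an incoming edge, with probability equal to its absolute weight. This gives hidden units $v_1,\dots,v_L$, an input $v_T$, and edge signs $s_1,\dots,s_T$. The law of the path does not depend on $x$.

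Fix $x$. Let $A_t$ be the value of $v_t$, and let $\E_t$ denote expectation given the history up to time $t$. Then
\begin{equation}\label{eq:unsigned}
f(x)=\E[s_1A_1],\qquad A_t=\big(\E_t[s_{t+1}A_{t+1}]\big)_+\in[0,1]\quad(1\le t\le L).
\end{equation}

\begin{lemma}\label{lem:depth}
For $\eps\in(0,1]$, every $f\in\F$ is within $\eps$, uniformly on $[-1,1]^d$, of a function in $\F_W$ with $W=O(\eps^{-3})$.
\end{lemma}

\begin{proof}
Let $K=\lceil6/\eps\rceil$, $\delta=\eps/3$ and $W=\lceil9K/\eps^2\rceil$. We modify the tree three times. No modification depends on $x$.

\paragraph{Limiting the negative edges.} Let $\beta_k$ be the $k$th time $t\in\{2,\dots,L\}$ with $s_t=-1$, or $\infty$ if there is none. Replace the unit at time $\beta_K$ by zero. Let $A'$ be the new values, with $A'_t=0$ for $t\ge\beta_K$. By \eqref{eq:unsigned}, $A_t\le\E_t[A_{t+1}\ind\{s_{t+1}=1\}]$ for $1\le t<L$. Taking expectations and telescoping gives
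\[
\sum_k\E[A_{\beta_k};\beta_k<\infty]=\sum_{t=2}^L\E[A_t\ind\{s_t=-1\}]\le1 .
\]
The same holds for $A'$. So for each $x$, some $k\le K$ has $\E[A_{\beta_k}+A'_{\beta_k};\beta_k<\infty]\le2/K$. The process $|A_t-A'_t|$ is a submartingale up to time $\min\{\beta_k,L\}$, and it vanishes at time $L$ if $\beta_k=\infty$. Hence the output changes by at most $2/K$.

\paragraph{Weakening the ReLUs.} Consider a remaining unit at a time $1\le t<L$, and let $q_t=\P_t(s_{t+1}=-1)$. Its preactivation $y$ is at least $-q_t$. Replace its ReLU by $\phi(y)=\lambda y_++(1-\lambda)y$, where $\lambda=q_t/(q_t+\delta)$. We claim that $|y'-y|\le\delta$ implies $|\phi(y')-y_+|\le\delta$. This is immediate if $y\ge0$ or $y'\ge0$. If both are negative, then $|\phi(y')|\le(1-\lambda)(q_t+\delta)=\delta$. By induction, the output changes by at most $\delta$.

\paragraph{Limiting the ReLUs.} Split each such unit into a ReLU copy and a linear copy, which receive fractions $\lambda$ and $1-\lambda$ of its outgoing weight. The expected number of ReLU copies on a random path is at most $\delta^{-1}\E\sum_{1\le t<\min\{\beta_K,L\}}q_t\le K/\delta$. Replace the $W$th ReLU copy on every path by zero. The output changes by at most the probability of reaching such a copy, which is at most $K/(\delta W)$.

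Every path now has at most $W$ ReLUs, including the one at time $L$. Merging the linear units into their parents gives a function in $\F_W$. The total error is at most $2/K+\delta+K/(\delta W)\le\eps$.
\end{proof}

\subsection{Evaluation with few nested expectations}\label{app:rounds}

Put $\sigma_t=s_1\cdots s_t$ and $Y_t=\sigma_tA_t$, and let $\Pi_t$ be the projection onto the half-line $\{y:\sigma_ty\ge0\}$. For any adapted process $X$, write $\bar X_t=\E_tX_{t+1}$. Then \eqref{eq:unsigned} becomes
\begin{equation}\label{eq:signed}
f(x)=\bar Y_0,\qquad Y_t=\Pi_t(\bar Y_t)\quad(1\le t<T),\qquad|Y_T|\le1 .
\end{equation}
This subsection uses only \eqref{eq:signed}, on an arbitrary finite filtered probability space with adapted signs $\sigma_t$.

We consider procedures that work in \emph{rounds}. In a round, the procedure submits for each $t\in\{0,\dots,T-1\}$ a \emph{query} $\Phi_t$. A query is a function of $\sigma_1,\dots,\sigma_T$, of $Y_T$, and of all answers from earlier rounds. Its \emph{answer} is a random variable that is measurable at time $t$ and lies within $h$ of $\E_t\Phi_t$. The procedure does not know the law of the path.

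A process or random set is \emph{computed} if its state at time $t$ is a specified function of the signs and answers at times up to $t$, and also of $Y_T$ when $t=T$. Computed processes are adapted.

\begin{lemma}\label{lem:rounds}
For $\eps\in(0,1/2]$ there is a procedure, depending only on $T$ and $\eps$, with $O(\log(1/\eps))$ rounds and with queries bounded by $20$ in absolute value, whose last answer at time $0$ is within $\eps$ of $\bar Y_0$ whenever $h\le c\eps/T$.
\end{lemma}

A \emph{schedule} is a computed set $\sC\subseteq\{1,\dots,T\}$ that contains $T$. For $t<T$, let $\sC(t)$ be its first element strictly after $t$. Fix
\[
\delta=1/80,\qquad K=3+6/\delta .
\]

\begin{definition}
A \emph{$\rho$-run} consists of stopping times $1\le a\le\tau\le T$ and an adapted process $H$ such that
\[
|H_t-Y_t|\le2\rho\quad(a\le t\le\tau),\qquad
H_t=\bar H_t\ \text{ and }\ \sigma_tH_t\ge0\quad(a\le t<\tau).
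\]
A \emph{$\rho$-skeleton} is a schedule $\sC$ with computed values $(Z_t)_{t\in\sC}$, where $Z_T=Y_T$. We extend the values by $Z_t=\bar Z_t$ for $t\notin\sC$, and require that
\begin{enumerate}
\item[(i)] $|Z_t-Y_t|\le\rho$ for $1\le t\le T$;
\item[(ii)] $\E_a|\sC\cap[a,\tau)|\le K$ for every $\rho$-run.
\end{enumerate}
\end{definition}

A run is a stretch on which a process close to $Y$ satisfies the constraints without any projection. Errors can travel along such a stretch without shrinking, and (ii) says that it contains few checkpoints.

\begin{lemma}[Halving]\label{lem:halve}
Let $\rho\le2$ and $h\le c\rho/T$. From a $\rho$-skeleton one can compute a $(\rho/2)$-skeleton in an absolute constant number of rounds, with queries bounded by $20$ in absolute value.
\end{lemma}

\begin{proof}
Define the absolute constants
\begin{gather*}
K_1=(K+1)(1+36/\delta^2),\qquad W=1+\lceil K_1/\delta\rceil,\qquad J=2(5/\delta+1),\\
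Q=W\big(1+J+(J+1)/\delta\big),\qquad\eta=\delta/(2Q+2),\qquad R=\lceil10Q/\eta\rceil .
\end{gather*}
Divide all values by $\rho$, so that $\rho=1$. For $c$ small enough, we may assume that after this rescaling all answers have error at most $h\le\min\{\delta/T,\eta/(2R)\}$.

\paragraph{Step 1: Rounding the constraints.} For $t\notin\sC$ we have $Z_t=\E_tZ_{\sC(t)}$. So one round gives a computed $\hat Z$ with $|\hat Z-Z|\le h$ and $\hat Z_T=Y_T$. For $1\le t<T$, set
\[
b_t=\max\big\{-4,\ \delta\lfloor-\sigma_t\hat Z_t/\delta\rfloor-\delta\big\},\qquad I_t=\{y\in\R:\sigma_ty\ge b_t\}.
\]
Then
\begin{equation}\label{eq:level}
-\sigma_tZ_t-3\delta\le b_t\le\max\{-4,-\sigma_tZ_t\}\le1,
\end{equation}
where the last inequality uses $\sigma_tZ_t\ge\sigma_tY_t-1\ge-1$. Since $b_t$ is a multiple of $\delta$ in $[-4,1]$, there are at most $J$ possible half-lines $I_t$. Also,
\begin{equation}\label{eq:member}
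|y|\le4\ \text{ and }\ \sigma_t(Z_t+y)\ge0\quad\Longrightarrow\quad y\in I_t .
\end{equation}

Build a schedule $\sD\supseteq\sC$ by scanning forward in time. Put $t$ in $\sD$ if $t\in\sC$ or if $\bigcap_{t'<u\le t}I_u=\emptyset$, where $t'$ is the previous element of $\sD$, or $0$ if there is none. An \emph{epoch} is a maximal interval of times outside $\sD$. The half-lines of one epoch have a common point. We claim that every $1$-run satisfies
\begin{equation}\label{eq:epochs}
\E_a|\sD\cap[a,\tau)|\le K_1 .
\end{equation}

Let $X=H-Z$. Then $|X_t|\le3$ on $[a,\tau]$, and $X_t\in I_t$ on $[a,\tau)$ by \eqref{eq:member}. Let $N_t$ be the sum of the increments $X_{u+1}-X_u$ over $u<t$ with $u\in[a,\tau)\setminus\sC$. This is a martingale. The set $[a,\tau)\setminus\sC$ consists of at most $|\sC\cap[a,\tau)|+1$ intervals, so telescoping on each interval gives
\[
\E_aN_T^2=\E_a\sum_{u\in[a,\tau)\setminus\sC}(X_{u+1}^2-X_u^2)\le9(K+1).
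\]
Starting from $a$, mark each time at which $N$ has moved by at least $\delta/2$ since the last mark. By orthogonality of martingale increments, the expected number of marks is at most $36(K+1)/\delta^2$.

Now take $t\in(\sD\setminus\sC)\cap[a,\tau)$ whose predecessor $t'$ in $\sD$ is at least $a$. Two of the half-lines indexed by $(t',t]$ are disjoint, and hence at distance at least $\delta$. No element of $\sC$ lies in $(t',t]$, so $N$ varies by at least $\delta$ on this interval. The interval therefore contains a mark. At most one element of $\sD\cap[a,\tau)$ has its predecessor before $a$. Adding the elements of $\sC$ proves \eqref{eq:epochs}.

Let $\sB$ consist of every $W$th element of $\sD$, together with $T$.

\paragraph{Step 2: Choosing which projections to keep.} For $t\notin\sD$, let $\mathcal E_t$ be the event that the half-line $I_t$ does not occur again in the epoch of $t$. One round gives $\hat p_t\in[0,1]$ within $h$ of $\P_t(\mathcal E_t)$. For each epoch and each half-line, keep a running sum of $\hat p_t$ over the times at which that half-line occurs. Let $\sS$ consist of $\sD$ and of the times at which the integer part of such a sum divided by $\delta$ increases.

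At most $J$ of the events $\mathcal E_u$ occur in one epoch. So for any stopping time $t<T$, we have $\E_t\sum_{t<u<\sD(t)}\hat p_u\le J+1$, and hence $\E_t|\sS\cap(t,\sD(t)]|\le1+J+(J+1)/\delta$. The interval $(t,\sB(t)]$ is a union of at most $W$ such intervals. Therefore
\begin{equation}\label{eq:kept}
\E_t|\sS\cap(t,\sB(t)]|\le Q .
\end{equation}

For $t\notin\sS$, let $\kappa$ be the first time $u>t$ such that either $u\in\sD$, or $u\in\sS$ and $I_u=I_t$. If $\kappa\in\sD$, then $\mathcal E_u$ occurs for some $u\in[t,\kappa)$ with $I_u=I_t$. None of these times is in $\sS$, so their values $\hat p_u$ sum to less than $\delta$. Thus
\begin{equation}\label{eq:wait}
\P_t(\kappa\in\sD)\le\E_t\sum_{t\le u<\kappa,\ I_u=I_t}\P_u(\mathcal E_u)\le\delta+Th\le2\delta .
\end{equation}

\paragraph{Step 3: The other projections can be dropped.} Let $(G_t)_{t\in\sB}$ be computed boundary values with $|G_t-Y_t|\le2$ and $G_T=Y_T$. Define
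\[
U_t=\begin{cases}G_t,&t\in\sB,\\ \Pi_t(\bar U_t),&t\notin\sB,\end{cases}
\qquad\qquad
V_t=\begin{cases}G_t,&t\in\sB,\\ \Pi_t(\bar V_t),&t\in\sS\setminus\sB,\\ \bar V_t,&t\notin\sS.\end{cases}
\]
Projections are $1$-Lipschitz, so $|U-Y|\le\sup|G-Y|\le2$. We prove by backward induction that
\begin{equation}\label{eq:drop}
|V_t-U_t|\le16\delta .
\end{equation}
The step is immediate for $t\in\sS$. Let $t\notin\sS$, and assume by symmetry that $\sigma_t=1$. Put $X=V-Z$ and $b=b_t-3\delta$. The induction hypothesis gives $|X_u|\le4$ for $u>t$.

The process $\min\{X_u,b\}$ is a supermartingale on $[t,\kappa]$. To see this, take $u\in[t,\kappa)$. Then $Z_u=\bar Z_u$. If $V_u\ge\bar V_u$, the supermartingale inequality follows from Jensen's inequality. Otherwise $\sigma_u=-1$ and $V_u=0$. The half-lines $I_t$ and $I_u$ belong to the same epoch, so $b_t\le-b_u$. By \eqref{eq:level}, $X_u=-Z_u\ge-b_u-3\delta\ge b$, and the inequality holds again.

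If $\kappa\notin\sD$, then $I_\kappa=I_t$ and $V_\kappa\ge0$, so $X_\kappa\ge b$ by \eqref{eq:member}. In any case $X_\kappa\ge-4\ge b-5$. Optional stopping and \eqref{eq:wait} give $X_t\ge b-10\delta$. By \eqref{eq:level},
\[
V_t=Z_t+X_t\ge Z_t+b_t-13\delta\ge-16\delta .
\]
We also have $|V_t-\bar U_t|=|\bar V_t-\bar U_t|\le16\delta$. If $\bar U_t\ge0$, this is \eqref{eq:drop}. If $\bar U_t<0$, then $U_t=0$ and $-16\delta\le V_t\le16\delta$. This completes the induction.

\paragraph{Step 4: Estimating $\bar V$.} We have $\bar V_t=\E_tV_{\sS(t)}$. Define values $V^{(i)}$ on $\sS$, always equal to $G$ on $\sB$, as follows. Start with $V^{(0)}=\hat Z$ on $\sS\setminus\sB$; this is within $5$ of $V$. In round $i$, let $\hat V^{(i)}_t$ be the answer to the query $V^{(i-1)}_{\sS(t)}$, and set $V^{(i)}_t=\Pi_t(\hat V^{(i)}_t)$ on $\sS\setminus\sB$. By induction on $i$, and then by \eqref{eq:kept},
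\[
|\hat V^{(i)}_t-\bar V_t|\le ih+5\,\P_t(\text{the first $i$ elements of $\sS$ after $t$ avoid }\sB)\le ih+5Q/i .
\]
After $R$ rounds we have a computed process $\hat V=\hat V^{(R)}$ with
\begin{equation}\label{eq:est}
|\hat V_t-\bar V_t|\le\eta\qquad(1\le t<T).
\end{equation}

\paragraph{Step 5: Improving the boundary values.} First apply Steps 3 and 4 with $G=\hat Z$. We claim that
\begin{equation}\label{eq:forget}
|\bar U_t-\bar Y_t|\le2\delta\qquad\text{for }t\in\sB\setminus\{T\}.
\end{equation}
For $\lambda\in[0,1]$, define $U^\lambda$ as we defined $U$, with boundary values $(1-\lambda)Y+\lambda G$. Then $U^0=Y$, $U^1=U$ and $|U^\lambda-Y|\le2$. The probability space is finite, so $U^\lambda$ is continuous and piecewise linear in $\lambda$.

Fix $t<T$, and let $\tau$ be the first time $u>t$ with $u\in\sB$ or $\sigma_u\bar U^\lambda_u\le0$. For all but finitely many $\lambda$, the chain rule gives
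\[
\frac{d}{d\lambda}\bar U^\lambda_t=\E_t\big[(G_\tau-Y_\tau);\ \tau\in\sB\big].
\]
The times $a=t+1$ and $\tau$, with the process $U^\lambda$, form a $1$-run. If $t\in\sB$ and $\tau\in\sB\setminus\{T\}$, then $[a,\tau)$ contains $W-1$ elements of $\sD$. By \eqref{eq:epochs}, this has conditional probability at most $K_1/(W-1)\le\delta$. Since $G_T=Y_T$, the derivative is at most $2\delta$ in absolute value. Integrating over $\lambda$ proves \eqref{eq:forget}.

Set $G'_t=\Pi_t(\hat V_t)$ on $\sB\setminus\{T\}$ and $G'_T=Y_T$. By \eqref{eq:drop}, \eqref{eq:est} and \eqref{eq:forget}, $|G'-Y|\le19\delta$. Now apply Steps 3 and 4 again, with $G'$ as the boundary values. From here on, $V$ and $\hat V$ refer to this second application. We have
\begin{equation}\label{eq:better}
|V_t-Y_t|\le19\delta+16\delta=35\delta\qquad(1\le t\le T).
\end{equation}

\paragraph{Step 6: The new skeleton.} The schedule $\sS$ is too dense for (ii), so we thin it. For $t\in\sS\setminus\sB$, put
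\[
\alpha_t=|V_t-\bar V_t|=(-\sigma_t\bar V_t)_+,\qquad\hat\alpha_t=(-\sigma_t\hat V_t-\eta)_+,
\]
and let both be zero at all other times. By \eqref{eq:est}, $\hat\alpha_t\le\alpha_t\le\hat\alpha_t+2\eta\ind\{t\in\sS\}$. Let $\sC'$ consist of $\sB$ and of the times $t$ at which $\lfloor\delta^{-1}\sum_{u\le t}\hat\alpha_u\rfloor$ increases. Set $Z'=G'$ on $\sB$ and $Z'_t=\Pi_t(\hat V_t)$ on $\sC'\setminus\sB$.

\emph{Accuracy.} On $\sC'$ we have $|Z'-V|\le\eta\le\delta$. For $t\notin\sC'$, the values $\hat\alpha_u$ on $[t,\sC'(t))$ sum to less than $\delta$. By \eqref{eq:kept},
\[
|V_t-\E_tV_{\sC'(t)}|\le\E_t\sum_{t\le u<\sC'(t)}\alpha_u\le\delta+2\eta(Q+1)=2\delta .
\]
With \eqref{eq:better}, this gives $|Z'-Y|\le38\delta<1/2$ at all times.

\emph{Sparsity.} Take a $(1/2)$-run. It is also a $1$-run, so \eqref{eq:epochs} gives $\E_a|\sB\cap[a,\tau)|\le1+K_1/W\le2$. Let $u\in[a,\tau)\setminus\sB$. If $\alpha_u>0$, then $V_u=0$ lies between $\bar V_u$ and $H_u$. If $\alpha_u=0$, then $V_u=\bar V_u$. In both cases,
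\[
\alpha_u=|H_u-\bar V_u|-|H_u-V_u|\le\E_u|H_{u+1}-V_{u+1}|-|H_u-V_u| .
\]
We have $|H-V|\le2$ on $[a,\tau]$, and $[a,\tau)\setminus\sB$ consists of at most three intervals in expectation. Telescoping on each gives $\E_a\sum_{a\le u<\tau}\alpha_u\le6$. Therefore
\[
\E_a|\sC'\cap[a,\tau)|\le2+1+6/\delta=K .
\]
So $(\sC',Z')$ is a $(1/2)$-skeleton with the same constant $K$.

We used $2+2R$ rounds. In the original units, every query is either an indicator or within $9\rho$ of a value of $Y$, so it is bounded by $20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
The schedule $\{T\}$ with $Z_T=Y_T$ is a $2$-skeleton. Apply Lemma~\ref{lem:halve} until $\rho\le\eps/2$. Then submit $Z_{\sC(0)}$ at time $0$. Its conditional expectation is $\bar Z_0$, so the answer is within $\rho+h\le\eps$ of $\bar Y_0$.
\end{proof}

\subsection{From nested expectations to a dictionary}\label{app:sampling}

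\begin{proof}[Proof of Theorem~\ref{thm:dict}]
It suffices to obtain error $4\eps$. By Lemma~\ref{lem:depth}, at a cost of $\eps$ we may assume that $f\in\F_L$ for a fixed $L=O(\eps^{-3})$. Take the procedure of Lemma~\ref{lem:rounds}, with $r=O(\log(1/\eps))$ rounds and $h=c\eps/T$. Its rules are defined for arbitrary answers. Clip its queries to $[-20,20]$, which changes nothing when the answers are accurate. We now produce the answers by sampling, using an integer $m$ chosen below.

\paragraph{The sample.} We define samples recursively. A \emph{sample of order $i$} from a unit at time $t$ consists of:
\begin{itemize}
\item a random continuation $(s_u,v_u)_{t<u\le T}$ of the path;
\item for each $t<u<T$ and each $1\le j\le i$, a group of $m$ samples of order $j-1$ from $v_u$.
\end{itemize}
We call the latter the \emph{probes of round $j$ at time $u$}. Given the continuation, all probes are independent. The full sample is a sample of order $r$ from the output, with probes attached at time $0$ as well. Its shape is fixed, and its law does not depend on $x$. If $P_i$ is the largest number of paths in a sample of order $i$, then $P_i\le1+mT\sum_{j<i}P_j$. Hence the full sample has at most $P=(1+mT)^r$ paths.

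Let the history at time $t$ contain the main path and all of its probes up to time $t$. Given $v_t$, the future is independent of this history. So \eqref{eq:signed} holds in this larger, finite filtration.

\paragraph{The estimator.} To answer the query of round $j$ at time $t$, attach each of its $m$ probes to the history up to $t$, keeping only probes of rounds before $j$. Each of the $m$ resulting paths carries what is needed to evaluate the earlier answers recursively, and then the query. Return the average of the $m$ values. Let $g(x)$ be the last answer at time $0$, clipped to $[-1,1]$.

The function $g$ depends on the sample only through its edge signs and the indices of the inputs at which its paths end. Let $\G_\eps$ be the set of functions obtained from all choices of these labels. It does not depend on $f$, and
\[
\log|\G_\eps|\le P\,(T+\log d).
\]
Let $\mu_f$ be the law of $g$.

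\paragraph{Accuracy.} Fix $f$ and $x$. For the analysis, define an ideal estimator by the same recursion, but project each average onto the interval of radius $h$ around the conditional expectation of its query. The queries here are evaluated on the ideal answers of the earlier rounds. All ideal answers are adapted and $h$-accurate. By Lemma~\ref{lem:rounds}, the ideal output is always within $\eps$ of $f(x)$.

Consider one group of probes, of round $j$ at time $t$, anywhere in the sample. Condition on the path leading to it and on that path's probes of earlier rounds up to time $t$. The $m$ ideal query values are then independent and bounded by $20$. Their mean is the required conditional expectation, since probes of round $j$ or later affect neither the query nor the law of the future. By Hoeffding's inequality, the projection changes the average with probability at most $2e^{-mh^2/800}$.

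There are at most $rTP$ groups, and the two estimators agree if no projection changes anything. With $m=\lceil(T/\eps)^C\rceil$ and $C$ large enough, they differ with probability at most
\[
2rT(1+mT)^re^{-mh^2/800}\le\eps .
\]
Hence $\E|g(x)-f(x)|\le3\eps$. Finally, $T$ and $m$ are polynomial in $1/\eps$, so $P\le2^{O(\log^2(1/\eps))}$.
\end{proof}

\subsection{Proofs of the regret bounds}

Take $\eps=\frac122^{-c\sqrt{\log\nu}}$ with $c$ small enough. Theorem~\ref{thm:dict} gives $\log|\G_\eps|\le C\sqrt\nu\log d$, and so
\begin{equation}\label{eq:balance}
\eps n+\sqrt{n\log|\G_\eps|}\le\eps n+Cn\nu^{-1/4}\le Cn\,2^{-c\sqrt{\log\nu}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sequence and $f\in\F$. Averaging over $\mu_f$ shows that some $g\in\G_\eps$ has total loss at most $\eps n$ above that of $f$. Exponential weights over $\G_\eps$ has regret $O(\sqrt{n\log|\G_\eps|})$, so \eqref{eq:balance} gives the upper bound. The same averaging, applied separately to each sign sequence, and the maximal inequality for finitely many martingales with bounded increments give, for every $\eps\le1/2$,
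\begin{equation}\label{eq:rad}
\Rad_n(\F)\le\eps n+\sqrt{2n\log|\G_\eps|}.
\end{equation}

For the lower bound, suppose that the parameters of Theorem~\ref{thm:shatter} give $N\ge n$. Draw $\omega$ uniformly, and present $x_t(\omega_{<t})$ with label $\gamma\omega_t$. Every learner has expected absolute loss at least $\gamma/2$ in each round, while some network has zero loss. Taking $\omega_t=(1+\xi_t)/2$ gives the same bound for $\Rad_n$. Thus
\begin{equation}\label{eq:lower}
\min\{\Val_n(\F_{kM}),\Rad_n(\F_{kM})\}\ge\gamma n/2 .
\end{equation}

Choose $k=\lceil\sqrt{\log(4\nu)}\rceil$, $M=2^k$ and $p=\lfloor\frac12\log d\rfloor$. Then $2\le k\le3\sqrt{\log\nu}$, so $6kM\le8^k\le\log d$. This verifies $p+3kM\le\log d$ and $L=kM\le\log d$. Also $N\ge\frac14(\log d)\,2^{k^2}\ge n$ and $\gamma=8^{-k}\ge2^{-9\sqrt{\log\nu}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $M=2^{\lceil2/\delta\rceil}$, $k=\lceil\log n/\log M\rceil$, $p=1$, $L=kM$ and $d=2^{1+3L}$. Then $N\ge n$ and $4^k\le4n^\delta$, so \eqref{eq:lower} gives $\Val_n(\F_L)\ge n^{1-\delta}/(8M)$. Both $L$ and $\log d$ are $O_\delta(\log n)$, and Fact~\ref{fact:batch} gives the batch bound.
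\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fat}]
If a tree of length $N$ is shattered with margin $\eps$, then $\Rad_N(\F)\ge\eps N$. Applying \eqref{eq:rad} with accuracy $\eps/2$ gives $N\le8\eps^{-2}\log|\G_{\eps/2}|$, which is the upper bound.

For the lower bound, take $k=\lfloor\frac13\log\frac1{2\eps}\rfloor\ge2$, $M=2^k$ and $p=\lfloor\frac12\log d\rfloor$. Then $6kM\le8^k\le\log d$ and $\gamma\ge2\eps$. Theorem~\ref{thm:shatter}, with thresholds $r_t=\gamma/2$, gives $\sfat_\eps(\F)\ge\frac14\,2^{k^2}\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The centered loss of expert $2^jg$ lies in $[-2^j,2^j]$, so Fact~\ref{fact:multi} applies. Suppose first that $\|f\|<2^n$, and take the least $j\ge0$ with $2^j>\|f\|$. Then $2^{-j}f\in\F$ and $2^j\le2(\|f\|+1)$. By Theorem~\ref{thm:dict}, some expert $2^jg$ has total loss at most $2^j\eps n$ above that of $f$. Hence
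\[
\mathbf{Reg}_n(f)\le2^j\Big(\eps n+C\sqrt{n\log\big(n\,2^j(n+1)|\G_\eps|\big)}\Big),
\]
and \eqref{eq:balance} gives the claim. If $\|f\|\ge2^n$, then $|f(x)|\le\|f\|$ gives
\[
\mathbf{Reg}_n(f)\le\mathbf{Reg}_n(0)+n\|f\|\le\mathbf{Reg}_n(0)+\|f\|\sqrt{n\log\|f\|},
\]
and the first case bounds $\mathbf{Reg}_n(0)$.
\end{proof}

\end{document}
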